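# Factored Policies Can Need ⌈d/2⌉ Factors to Train One Linear Controller Without Losing Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong policy gradient methods such as LPG-FTW aim to accelerate learning by training each new policy inside the span of a few shared factors. We determine how many factors this can require on single-input linear quadratic tasks with $d\ge3$ states. We assume that training starts from the zero policy, that its iterates are stabilizing, and that its steps are bounded in the Fisher norm by a constant fixed in advance. One task can then require $\lceil d/2\rceil$ factors, even if they are designed for that task. Yet one factor represents its optimal policy, and unrestricted natural policy gradient with suitable step sizes finds that policy in $d$ steps. For $T$ controllable, open-loop stable tasks with the same optimal policy, the worst-case number of factors needed for such training sequences to exist is exactly $\min\{d,\,1+T(\lceil d/2\rceil-1)\}$. For odd $d$, two tasks therefore rule out any reduction in dimension. These tasks are badly conditioned. If training must also keep the cost within twice its initial value, then $d-1$ tasks whose conditioning is independent of $d$ can require $0.99d$ factors.

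## 1 Introduction

An agent that faces many related control tasks can store their policies compactly as $\theta^{(t)}=Ls^{(t)}$, where the $k$ columns of $L\in\mathbb R^{d\times k}$ are shared factors. PG-ELLA [2] trains each task in the full parameter space and factors the result afterwards. LPG-FTW, introduced by Mendez, Wang and Eaton [13], instead applies policy gradient (PG) steps directly to the coefficients $s^{(t)}$. Its search has only $k$ dimensions, and it learns faster in experiments with $k$ between 3 and 10.

This change asks more of the dictionary. Its span must contain a good policy, and it must also contain all the policies through which training passes. The analysis in [13] does not meet the second requirement, because it takes $s^{(t)}$ to be an exact maximizer over the span. It is known that a particular subspace can block PG. One might hope that a better dictionary, or a few spare factors, would always remove the obstacle.

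We show that this hope fails for linear policies on linear systems. We consider training that starts at zero, has stabilizing iterates, and obeys the Fisher trust region used by LPG-FTW, with any fixed radius. The steps may point in any direction, and the dictionary may be chosen with full knowledge of the tasks. For controllable, open-loop stable, single-input tasks with $d\ge3$ states, we prove the following.

- **One task.** In the worst case, $\lceil d/2\rceil$ factors are necessary and sufficient for the span to contain a training sequence that reaches the optimum. With fewer, the reachable cost can be arbitrarily large. The hard task is a chain of slow leaky integrators.
- **Several tasks.** For $T$ tasks with the same optimal policy, the exact number is $\min\{d,1+T(\lceil d/2\rceil-1)\}$. Until the dictionary fills the parameter space, the only saving is the factor for the optimal policy itself.

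We also give a version with conditioning independent of $d$, for training that never doubles the initial cost, and a version for any initial policy chosen before the task is drawn.

## 2 Related work

**Factored lifelong learning.** ELLA [14], PG-ELLA [2] and LPG-FTW [13] share the factorization above. Their convergence guarantees concern the dictionary and take the coefficient problem as solved. We study when PG steps can solve that problem.

**Restricted policy classes.** Fazel et al. [6] prove that PG converges globally on the linear quadratic regulator (LQR) when all gains are free. They also show that for $d\ge3$ the midpoint of two stabilizing gains can be destabilizing. Bhandari and Russo [1] give a two-state problem in which a one-parameter class contains the optimal policy but traps PG. DeWeese and Qu [4] study multi-step gradients as a way to escape such traps. Shakeri et al. [15] exhibit a spurious minimum in gain-scheduled LQR.

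**Geometry of stabilizing gains.** The set of all stabilizing state-feedback gains is connected, but its sections need not be [3]. Gryazina and Polyak [9] count the regions of one- and two-parameter sections. Feng and Lavaei [7] construct structured subspaces with exponentially many stabilizing components.

These negative examples concern a prescribed policy class. Our lower bounds hold for all subspaces below a given dimension at once, and that dimension is optimal. To our knowledge, no lower bound growing with $d$ was known for this question.

Our tools are classical. We use the Hermite–Biehler argument [8], Newton's inequalities [10], and Hewer's policy iteration [11]. Making one term of a strongly log-concave sequence dominate the rest is an idea familiar from Hutchinson [12]. The upper bound uses the factorization of stable polynomials into quadratics, as in Fam and Meditch [5].

## 3 Linear control via policy gradients

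A single-input LQR task has dynamics $x_{i+1}=Ax_i+bu_i$ on $\mathbb R^d$ and a random initial state. The policy $u=\theta^\top x$ has closed-loop matrix $A_\theta=A+b\theta^\top$. It is *stabilizing* if all eigenvalues of $A_\theta$ lie in the open unit disc. Its cost and its state second-moment matrix are
$$C(\theta)=\mathbb E\sum_{i\ge0}\big(x_i^\top Qx_i+Ru_i^2\big),\qquad \Sigma_\theta=\mathbb E\sum_{i\ge0}x_ix_i^\top .$$
A discount factor $\gamma$ can be absorbed by multiplying $A$ and $b$ by $\sqrt\gamma$.

The Fisher matrix of a linear Gaussian policy is proportional to the second moment of the state. Following [6], we use $\Sigma_\theta$ as the Fisher matrix. Natural PG (NPG) then takes the steps $\theta\gets\theta-\eta\Sigma_\theta^{-1}\nabla C(\theta)$.

An invertible *sensor matrix* $W$ turns a task into a new task with state $W^\top x$. The parameter $\vartheta$ of the new task acts as the gain $\theta=W\vartheta$ of the old one. This correspondence preserves costs, stability, Fisher norms of steps, and NPG iterates.

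## 4 The lifelong learning problem

The agent holds a dictionary $L\in\mathbb R^{d\times k}$. On a new task it produces policies $\theta_0,\dots,\theta_N$, subject to the following assumptions.

- **A.** Every iterate lies in $\theta_0+\operatorname{span}(L)$.
- **B.** Every iterate is stabilizing.
- **C.** Every step satisfies $(\theta_{i+1}-\theta_i)^\top\Sigma_{\theta_i}(\theta_{i+1}-\theta_i)\le\delta$.

We call a sequence satisfying B and C a *$\delta$-run*, and say that it *uses* $L$ if A holds. The number of steps is unlimited and $\delta$ need not be small. A step may increase the cost or jump over destabilizing gains.

A *stabilizing path* is a continuous curve of stabilizing gains. Since $\Sigma_\theta$ is bounded along such a path, the path contains a $\delta$-run with the same endpoints for every $\delta>0$. Lower bounds for runs therefore apply to paths, and upper bounds for paths apply to runs.

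## 5 Limits of lifelong policy gradient learning

Fix $0<r<1$ and define $a\in\mathbb R^d$ by $1-\sum_{j=1}^da_jq^j=(1-rq)^d$. Let $S$ be the shift matrix, with $Se_j=e_{j+1}$ and $Se_d=0$. The *chain task* of order $d$ has
$$A=S+e_1a^\top,\qquad b=e_1,\qquad Q=e_1e_1^\top,\qquad R=0,\qquad x_0\sim\mathcal N(0,I).$$
This is the companion form of $d$ leaky integrators in series, each with pole $r$. It is controllable and open-loop stable. The other coordinates are delayed copies of the first, so Assumption B holds exactly when every iterate has finite cost.

Put $\theta^*=-a$. The first two terms of the cost give
$$C(\theta)\ge1+\|\theta-\theta^*\|^2,\qquad\text{while}\qquad C(\theta^*)=1. \tag{1}$$
Thus the single factor $\theta^*$ represents the optimal policy. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A_\theta$, the closed-loop polynomial is
$$p_\theta(q)=\prod_{i=1}^d(1-\lambda_iq)=(1-rq)^d-\sum_{j=1}^d\theta_jq^j .$$

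For example, take $d=3$ and $r=0.9$. The polynomial of the gain $\theta^*/9$ vanishes at $q=(1-\frac12e^{\mathrm i\pi/3})/r$, which has modulus $\sqrt3/(2r)<1$. The segment from zero to the optimum therefore passes through a destabilizing gain. A second factor allows a detour through the gain with polynomial $1-rq$. Our main result is that, in the worst case, a new factor is needed for every two poles that must move.

### 5.1 Base policy gradient algorithm

The chain is easy when all parameters are free. Let $P_\theta$ be the cost-to-go matrix, which solves $P_\theta=e_1e_1^\top+A_\theta^\top P_\theta A_\theta$.

**Lemma 1.** *On the chain task, exact NPG with step size $\eta=1/(2e_1^\top P_\theta e_1)$ reaches $\theta^*$ from any stabilizing gain in at most $d$ steps. The segments between its iterates form a stabilizing path whose cost never exceeds its initial value.*

*Proof sketch.* With one input, this is policy iteration. Each step does at least as well as using $\theta^*$ for one time step, and $A_{\theta^*}=S$ is nilpotent. ∎

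### 5.2 Theoretical guarantees

We now show that 1) one task can need $\lceil d/2\rceil$ factors, 2) no controllable single-input task needs more, and 3) a common optimal policy saves only one factor per additional task. Throughout, $d\ge3$. Complete proofs are in Appendix A.

**Proposition 1.** *For every $\delta>0$ and $\Lambda\ge1$ there are $r<1$ and a neighborhood of zero with the following property. If a $\delta$-run on the chain task starts in this neighborhood, uses a dictionary with $k$ factors, and reaches cost at most $\Lambda$, then $k\ge\lceil d/2\rceil$.*

*Proof sketch.* Let $n=\lceil d/2\rceil$. We construct an affine map that sends every stabilizing gain to a log-concave probability vector on $\{0,\dots,n\}$. After a fixed reweighting, entry $n$ dominates at the start of the run and entry $0$ dominates at its end. The trust region prevents the dominant entry from skipping an index. The run thus supplies the $n+1$ rows of a strictly diagonally dominant matrix. Under Assumption A, this matrix has rank at most $k+1$. ∎

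The pole $r$ in this proof is doubly exponentially close to 1. For paths we obtain a much better dependence.

**Proposition 2.** *Let $1-1/d\le r<1$ and $k<\lceil d/2\rceil$. On the chain task, every gain reachable from zero by a stabilizing path inside a $k$-dimensional subspace satisfies*
$$C(\theta)\ \ge\ \frac{3^{-4(k+1)^2/d}}{8\,d^{5/2}\sqrt{1-r}} .$$

*Proof sketch.* Keep only $k+2$ equally spaced entries of the probability vector. Find the dominant rows by the intermediate value theorem. ∎

With $1-r=16^{-d}$, such paths have exponentially large cost whenever $k<\lceil d/2\rceil$. With $1-r=d^{-7}$, reaching cost 2 already takes $\Omega(\sqrt{d\log d})$ factors.

Neither result depends on control being free of charge. Taking $Q=I$ and $R=1$ only increases the cost, so both lower bounds persist. The optimal cost is then at most $d(d+4^d)$ for every $r$, as the gain $\theta^*$ shows.

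**Proposition 3.** *In any controllable single-input system with $d$ states, any two stabilizing gains are joined by a stabilizing path made of at most $\lceil d/2\rceil$ segments.*

*Proof sketch.* Stable quadratics form a convex set, so we can move two poles along each segment. ∎

If the path starts at zero, its remaining vertices form a dictionary with at most $\lceil d/2\rceil$ factors. Proposition 1 is therefore exact. The next result treats several tasks.

**Proposition 4.** *Fix $\delta>0$, $\Lambda\ge1$ and $T\ge1$, and let*
$$k^*=\min\{d,\ 1+T(\lceil d/2\rceil-1)\}.$$

1. *Take any $T$ controllable, open-loop stable, single-input tasks with $d$ states and a common stabilizing optimal policy. Some dictionary with $k^*$ factors contains, for each task, a stabilizing path from zero to that policy.*
2. *There are $T$ such tasks, each with optimal cost 1 and each solved by unrestricted NPG in $d$ steps, with the following property. If every task has a $\delta$-run from zero that uses $L$ and reaches cost at most $\Lambda$, then $k\ge k^*$.*
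3. *For $0<\varepsilon<1$, there are $T$ tasks with $d$ states and a common optimal policy, each solved by unrestricted NPG in three steps, with the following property. If every task has a run as in Part 2 whose cost never exceeds $2C(0)$, then*
$$k\ge(1-\varepsilon^2)\min\{d,\ T+1\}.$$
*These tasks are one chain of order three, padded with idle states and seen through sensor matrices of condition number $O(1/\varepsilon)$. The chain and the implied constant depend only on $\delta$ and $\Lambda$.*

*Proof sketch.* By compactness, the independence found in Proposition 1 holds with a uniform margin. We choose each sensor matrix to shrink the directions that the affine map ignores. A successful run then forces the span to nearly contain a prescribed coordinate subspace. We place these subspaces so that they cover as many coordinates as possible while sharing the optimal policy. ∎

### 5.3 Policy initialization

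An agent that knew its next task could start at the optimum. An unknown sensor gain removes this option.

**Corollary 1.** *For every $\delta>0$, $\Lambda\ge1$ and $T\ge1$ there are $T$ tasks, each with optimal cost 1, whose optimal policies are positive multiples of one vector and which have the following property. For every initial policy, on all but at most one task, no $\delta$-run from that policy reaches cost at most $\Lambda$ using fewer than $\lceil d/2\rceil$ factors.*

Suppose tasks are drawn independently and uniformly from this family, and each initial policy is chosen before the draw. Then such a run fails with probability at least $1-1/T$ on each new task, however many tasks came before.

### 5.4 Connections to LPG-FTW and PG-ELLA

The Fisher matrix for the coefficients is $L^\top\Sigma_\theta L$. With the exact Fisher matrix, the NPG step of LPG-FTW therefore satisfies Assumption C, whatever gradient estimate it uses. The experiments in [13] update $L$ once per task, so Assumption A holds after the first $k$ tasks.

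On the family of Corollary 1 with $k<\lceil d/2\rceil$, and with an initial policy chosen before the draw, LPG-FTW thus fails on each later task with probability at least $1-1/T$. It either uses a destabilizing policy or ends its coefficient training with cost above $\Lambda$. This happens even when its dictionary already contains every optimal policy. The convergence results of [13] are not contradicted, but the exact maximization that they assume cannot in general be carried out by such steps.

Updating the dictionary during a task helps only in proportion to the number of updates. Suppose a run as in Proposition 1 starts at zero and uses $J$ dictionaries in turn, and that the policy changes at the updates also obey B and C. Concatenating the dictionaries gives $Jk\ge\lceil d/2\rceil$.

Training first and factoring afterwards, as PG-ELLA does, avoids the obstruction. By Lemma 1, each hard task above can be solved in the full space and then stored with one shared factor.

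## Conclusion

A dictionary that represents every optimal policy can be far too small to train any of them. For single-input LQR with stabilizing trust-region steps from zero, the worst-case requirement is exactly $\lceil d/2\rceil$ factors for one task. It is at least $d-1$ for two tasks with the same optimal policy.

The results have three main limitations. First, the exact bounds use chains whose initial cost is at least exponential in $d$, and we do not know whether the dependence on $r$ in Proposition 2 is optimal. Second, the upper bounds show that a stabilizing path exists, and do not show that PG follows it. Third, the lower bounds do not cover agents that tolerate destabilizing iterates, or that identify a model and jump to its solution. The exact requirement with several inputs remains open.

## Broader Impact

This work is theoretical. It suggests that, where instability can damage hardware, accurate reconstruction of earlier policies is not enough evidence that a dictionary is safe to train in.

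## Appendix A: Proofs of theoretical guarantees

### A.1 Unrestricted training

**Proof of Lemma 1.** Let $\theta$ be stabilizing and write $P=P_\theta$. Then $P_{11}\ge1$ and $C(\theta)=\operatorname{tr}P$. Differentiating the equation for $P$ gives $\nabla C(\theta)=2\Sigma_\theta A_\theta^\top Pe_1$. The next iterate is therefore
$$\theta^+=\theta-A_\theta^\top Pe_1/P_{11}.$$
For each $x$, the action $u=(\theta^+)^\top x$ minimizes the convex function $(Ax+e_1u)^\top P(Ax+e_1u)$. Hence every $\theta'$ on the segment from $\theta$ to $\theta^+$ satisfies
$$e_1e_1^\top+A_{\theta'}^\top PA_{\theta'}\preceq P .$$
Summing along a trajectory of $\theta'$ gives $\sum_i(e_1^\top x_i)^2\le x_0^\top Px_0$. The other coordinates are delayed copies of the first, so $x_i\to0$. Thus $\theta'$ is stabilizing and $P_{\theta'}\preceq P$.

Comparing the minimizing action with the action of $\theta^*$ gives
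$$P_{\theta^+}-e_1e_1^\top\preceq A_{\theta^+}^\top PA_{\theta^+}\preceq S^\top PS=S^\top(P-e_1e_1^\top)S,$$
where we used $S^\top e_1=0$. Since $S^d=0$, the cost equals 1 after $d$ steps. By (1), the iterate is then $\theta^*$. ∎

### A.2 Stabilizing gains as log-concave vectors

We work on the chain task and set $n=\lceil d/2\rceil$. Define
$$G_\theta(w)=(1+w)^d\,p_\theta\!\Big(\frac{1-w}{1+w}\Big)=\prod_{i=1}^d\big((1-\lambda_i)+(1+\lambda_i)w\big)=\sum_{j=0}^dg_jw^j .$$
With $g_{-1}=g_{d+1}=0$, put
$$c_j(\theta)=2^{-d}(g_{2j}+g_{2j-1})\quad(0\le j\le n),\qquad E_\theta(z)=\sum_{j=0}^nc_j(\theta)z^j .$$
The map $\theta\mapsto c(\theta)$ is affine, and $\sum_jc_j=2^{-d}G_\theta(1)=1$. For $1\le j\le n$ we write $\rho_j=c_{j-1}/c_j$.

**Claim 1.** *If $\theta$ is stabilizing, then $g_0,\dots,g_d$ and $c_0,\dots,c_n$ are positive, and $\rho_1\le\dots\le\rho_n$.*

*Proof.* A real eigenvalue contributes a linear factor of $G_\theta$ with positive coefficients. A conjugate pair contributes
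$$|1-\lambda|^2+2(1-|\lambda|^2)w+|1+\lambda|^2w^2 .$$
This proves positivity. It also shows that all roots of the real polynomial $H(w)=(1+w)G_\theta(w)$ have negative real part.

For such a root $\zeta$ and $\operatorname{Re}w>0$, we have $|w-\zeta|>|w+\bar\zeta|$. Multiplying over the roots gives $|H(w)|>|H(-w)|$. So the even polynomial $H(w)+H(-w)=2^{d+1}E_\theta(w^2)$ vanishes only on the imaginary axis, and $E_\theta$ has only real roots. By Newton's inequalities, a real-rooted polynomial with positive coefficients satisfies $c_j^2\ge c_{j-1}c_{j+1}$. ∎

For the next two claims, note that from $x_0=e_1$ the first coordinate of the trajectory has generating function $1/p_\theta(q)$.

**Claim 2.** *If $d(1-r)\le1$, then $\rho_j(0)<2d(1-r)$ for all $j$. If $\theta$ is stabilizing and $C(\theta)\le\Lambda$, then for all $j$,*
$$\rho_j(\theta)\ge\beta:=\frac1{26\,d^4\Lambda^2}.$$

*Proof.* We have $G_0(w)=((1-r)+(1+r)w)^d$, so $g_{j-1}<d(1-r)g_j$ for $1\le j\le d$. Hence $g_{2j-2}+g_{2j-3}<2d(1-r)g_{2j-1}$ for $1\le j\le n$. This proves the first statement.

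For the second, write $p=p_\theta$ and let $M$ be the sum of the absolute values of its coefficients. By (1) and Cauchy–Schwarz, $M^2\le(d+1)\Lambda$. The coefficient of $w^j$ in $(1-w)^i(1+w)^{d-i}$ is at most $\binom dj$ in absolute value. Therefore $g_1+g_2\le d^2M$.

Next, $0<g_0=p(1)\le M$, and $\omega\mapsto p(e^{\mathrm i\omega})$ is $dM$-Lipschitz. So $|p(e^{\mathrm i\omega})|\le2g_0$ whenever $|\omega|\le g_0/(dM)$. Parseval's identity gives
$$\Lambda\ge e_1^\top P_\theta e_1=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|p(e^{\mathrm i\omega})|^2}\ge\frac1{4\pi dMg_0}.$$
It follows that
$$\rho_1=\frac{g_0}{g_1+g_2}\ge\frac1{4\pi d^3M^2\Lambda}\ge\frac1{8\pi d^4\Lambda^2}\ge\beta .$$
Claim 1 extends the bound to all $j$. ∎

**Claim 3.** *If $\theta'$ follows $\theta$ in a $\delta$-run, then $E_{\theta'}(z)\le(1+\sqrt\delta)\,E_\theta(z)/z$ for $0<z\le1$.*

*Proof.* Let $\Delta=\theta'-\theta$ and $x_i=A_\theta^ie_1$. Since $\Sigma_\theta\succeq\sum_ix_ix_i^\top$, Assumption C gives $\sum_i(\Delta^\top x_i)^2\le\delta$. Moreover,
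$$\sum_{i\ge0}(\Delta^\top x_i)\,q^{i+1}=\frac{\sum_j\Delta_jq^j}{p_\theta(q)}=1-\frac{p_{\theta'}(q)}{p_\theta(q)} .$$
Take $w=\sqrt z$ and $q=(1-w)/(1+w)$, so that $1-q^2=4w/(1+w)^2\ge w$. By Cauchy–Schwarz,
$$\frac{G_{\theta'}(w)}{G_\theta(w)}=\frac{p_{\theta'}(q)}{p_\theta(q)}\le1+\sqrt{\delta/w}\le\frac{1+\sqrt\delta}{w}.$$
For any stabilizing gain, positivity of the $g_j$ gives $wG(w)\le2^dE(w^2)\le G(w)$. Apply the upper bound to $\theta'$ and the lower bound to $\theta$. ∎

### A.3 One task

Fix thresholds $\epsilon_1\ge\dots\ge\epsilon_n>0$. For $c\in\mathbb R^{n+1}$, set $\tilde c_0=c_0$ and $\tilde c_j=\epsilon_1\cdots\epsilon_jc_j$. We say that a nonzero, nonnegative vector $c$ *peaks at* $m$ if
$$\tilde c_j\le3^{-|j-m|}\,\tilde c_m\qquad\text{for all }j .$$
This definition and the next lemma apply to vectors of any length.

**Lemma 2.**

1. *Vectors $c^{(0)},\dots,c^{(n)}$ that peak at $0,\dots,n$, respectively, are linearly independent.*
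2. *A positive vector with nondecreasing ratios $\rho_j=c_{j-1}/c_j$ peaks at $m$ if $\rho_m\le\epsilon_m/3$ and $\rho_{m+1}\ge3\epsilon_{m+1}$. The first condition is omitted for $m=0$, and the second for $m=n$.*

*Proof.* Since $\sum_{j\ne m}3^{-|j-m|}<1$, the matrix with rows $\tilde c^{(m)}$ is strictly diagonally dominant. This proves Part 1. For Part 2, the quotient $\tilde c_{j-1}/\tilde c_j=\rho_j/\epsilon_j$ is nondecreasing in $j$. It is therefore at most $1/3$ for $j\le m$ and at least 3 for $j>m$. ∎

Given $\delta$ and $\Lambda$, take $\beta$ from Claim 2. Choose the thresholds, and then $r$, so that
$$\epsilon_1=\frac\beta3,\qquad \epsilon_{m+1}=\frac{(\epsilon_m/3)^n}{4(1+\sqrt\delta)(n+1)^2},\qquad 2d(1-r)\le\frac{\epsilon_n}3. \tag{2}$$
By Claim 2 and continuity, zero has a neighborhood $\mathcal O$ of stabilizing gains on which every $\rho_j$ is less than $\epsilon_n/3$.

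**Lemma 3.** *Under (2), consider a $\delta$-run that starts in $\mathcal O$ and ends with cost at most $\Lambda$. For each $m\in\{0,\dots,n\}$, some iterate $\theta_i$ has $c(\theta_i)$ peaking at $m$.*

*Proof.* By Claims 1 and 2 and Lemma 2, the first iterate serves for $m=n$ and the last for $m=0$.

Let $1\le m<n$ and $z=3\epsilon_{m+1}\le1$. The ratio $\rho_{m+1}$ starts below $z$ and ends at a value of at least $\beta\ge z$. Let $i\ge1$ be the first index with $\rho_{m+1}(\theta_i)\ge z$. By Lemma 2, it suffices to show that $\rho_m(\theta_i)\le\epsilon_m/3$.

At $\theta_{i-1}$ we have $\rho_j<z$ for all $j\le m+1$. Hence $c_j\le z^{m+1-j}$ for $0\le j\le m+1$. Every term of $E_{\theta_{i-1}}(z)$ is therefore at most $z^{m+1}$, and Claim 3 gives
$$E_{\theta_i}(z)\le(1+\sqrt\delta)(n+1)z^m. \tag{3}$$

Suppose that $\rho_m(\theta_i)>\epsilon_m/3$. Some entry $c_j(\theta_i)$ is at least $1/(n+1)$. If $j\ge m$, then
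$$c_{m-1}=\rho_m\cdots\rho_j\,c_j\ge\frac{(\epsilon_m/3)^n}{n+1}.$$
So in every case an entry of index at most $m-1$ is at least this large, and
$$E_{\theta_i}(z)\ge\frac{(\epsilon_m/3)^n}{n+1}\,z^{m-1}.$$
Together with (2) and (3), this gives $z\ge4\epsilon_{m+1}$, a contradiction. ∎

**Proof of Proposition 1.** Choose $r$ and $\mathcal O$ as above. By Lemmas 2 and 3, the vectors $c(\theta_i)$ span $\mathbb R^{n+1}$. Since $c$ is affine and the iterates lie in an affine space of dimension at most $k$, these vectors span at most $k+1$ dimensions. Hence $k\ge n$. ∎

**Proof of Proposition 2.** Let $\Lambda$ be the cost at the end of the path, and take $\beta$ from Claim 2. Put $\alpha=2d(1-r)$ and $h=\lfloor n/(k+1)\rfloor\ge1$. Consider the vector
$$(c_0,c_h,\dots,c_{(k+1)h})\in\mathbb R^{k+2}.$$
Its ratios $\rho'_j=\rho_{(j-1)h+1}\cdots\rho_{jh}$ are nondecreasing in $j$ and continuous along the path. They are below $\alpha^h$ at the start and at least $\beta^h$ at the end.

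Suppose that $\beta^h\ge9^{k+1}\alpha^h$, and use the thresholds $\epsilon_j=3\beta^h/9^j$. The vector peaks at 0 at the end of the path. For $1\le m\le k+1$, the intermediate value theorem gives a point where $\rho'_m=\epsilon_m/3$. There $\rho'_{m+1}\ge\epsilon_m/3=3\epsilon_{m+1}$ if $m\le k$, so the vector peaks at $m$. Lemma 2 now gives $k+2$ independent vectors in a space of dimension at most $k+1$, which is impossible.

Hence $\beta<9^{(k+1)/h}\alpha$, that is,
$$\Lambda>\frac{3^{-(k+1)/h}}{\sqrt{52\,d^5(1-r)}} .$$
The result follows from $h\ge n/(2(k+1))\ge d/(4(k+1))$. ∎

**Proof of Proposition 3.** By the pole placement theorem for a controllable single-input pair, $\theta\mapsto\det(I-qA_\theta)$ is an affine bijection onto the real polynomials of degree at most $d$ with constant term 1.

For each of the two gains, group the eigenvalues into conjugate pairs and real pairs. One real eigenvalue is left over when $d$ is odd. This writes each polynomial as a product of $\lfloor d/2\rfloor$ factors $1+a_1q+a_2q^2$ and, for odd $d$, one factor $1+a_1q$.

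A quadratic factor is stable exactly when $a_2<1$ and $|a_1|<1+a_2$. A linear factor is stable exactly when $|a_1|<1$. Both conditions define convex sets. Replace the factors of the first polynomial by those of the second, one at a time, by linear interpolation. During each of these $\lceil d/2\rceil$ stages, the product stays stable and moves along a segment. The gain therefore also moves along a segment. ∎

### A.4 Several tasks

**Proof of Proposition 4.** For Part 1, Proposition 3 gives each task a path from zero to the common optimum with at most $\lceil d/2\rceil-1$ interior vertices. The optimum and all these vertices span at most $k^*$ dimensions.

We prove Parts 2 and 3 together. Let $\ell=d$ in Part 2 and $\ell=3$ in Part 3, and now put $n=\lceil\ell/2\rceil$.

*The base task.* Take the chain of order $\ell$, with $r$ chosen by (2) for that order. Add $d-\ell$ idle coordinates, which start as independent standard Gaussians and are zero afterwards. They do not enter $Q$, and they affect the chain only through the policy.

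The closed-loop matrix is block triangular, so a gain is stabilizing exactly when its first $\ell$ entries stabilize the chain. Trajectories that start in the chain coordinates stay there. Hence the first $\ell$ entries of a $\delta$-run form a $\delta$-run of the chain, with no larger cost. Inequality (1) still holds. NPG from zero keeps the idle entries at zero, so it finishes in $\ell$ steps by Lemma 1.

*Coordinates.* On $\mathbb R^\ell$, the linear map $\Psi\theta=c(\theta)-c(0)$ takes values in the $n$-dimensional space of vectors with sum zero. It is onto, because Lemma 1 provides a run to which Lemmas 2 and 3 apply. Also $\Psi\theta^*\ne0$, since $c(\theta^*)$ and $c(0)$ peak at different indices.

Choose $v_1=\theta^*,v_2,\dots,v_n$ with independent images under $\Psi$. Let $v_{n+1},\dots,v_\ell$ be a basis of $\ker\Psi$, and put $v_j=e_j$ for $j>\ell$. Write $V=[v_1,\dots,v_d]$ and $\xi=V^{-1}\theta$. Then $\xi_{1:n}$ is an invertible affine function of $c(\theta)$ on the hyperplane $\sum_jc_j=1$.

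By Lemmas 2 and 3, each run in the statement contains $n+1$ iterates whose vectors $\xi^{(0)}_{1:n},\dots,\xi^{(n)}_{1:n}$ are affinely independent. No hyperplane of $\mathbb R^n$ contains them all. For each $m$, the probability vectors that peak at $m$ form a compact set. So there is a constant $\kappa>0$, independent of the run, such that
$$\max_m\big|y^\top\xi^{(m)}_{1:n}\big|\ge\kappa\|y\|\qquad\text{for all }y\in\mathbb R^n. \tag{4}$$

There is also a constant $B$ with $\|\xi\|\le B$ on all these runs. In Part 2 this holds because stable polynomials have bounded coefficients. In Part 3 it follows from (1) and $C(\theta)\le2C(0)$. The quantities $\kappa$, $B$, $\|V\|$ and $\|V^{-1}\|$ are controlled by $\ell$, $\delta$ and $\Lambda$ alone.

*The tasks.* Let $D=\min\{d,1+T(n-1)\}$. Choose sets $I_1,\dots,I_T\subseteq\{1,\dots,d\}$ of size $n$, each containing 1, whose union has size $D$. Let $\Pi_t$ be a permutation matrix that fixes $e_1$ and sends the first $n$ coordinates to $I_t$. With $\Gamma=\max\{1,B/(\kappa\varepsilon)\}$, task $t$ is the base task with sensor matrix
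$$W_t=V\operatorname{diag}(\mathrm{Id}_n,\ \Gamma\,\mathrm{Id}_{d-n})\,\Pi_t^\top .$$
The gain with coordinates $\xi$ has parameter $\vartheta=\Pi_t(\xi_{1:n},\ \xi_{n+1:d}/\Gamma)$. In particular, every task has optimal parameter $e_1$. The condition number of $W_t$ is at most $\Gamma\|V\|\|V^{-1}\|$.

*The dimension bound.* Let $\nu$ be any unit vector orthogonal to $\operatorname{span}(L)$. Every iterate on task $t$ satisfies $\nu^\top\vartheta=0$, so
$$\big|(\Pi_t^\top\nu)_{1:n}^\top\,\xi_{1:n}\big|\le B/\Gamma\le\kappa\varepsilon .$$
By (4), $|\nu_j|\le\varepsilon$ for all $j\in I_t$. Thus $D$ different coordinate vectors lie within distance $\varepsilon$ of $\operatorname{span}(L)$. The orthogonal projector onto the span has $D$ diagonal entries of at least $1-\varepsilon^2$, and its trace is at most $k$. Hence
$$k\ge(1-\varepsilon^2)D .$$
For $\ell=3$ we have $n=2$, which gives Part 3. For $\ell=d$ we have $D=k^*$. Choosing $\varepsilon^2<1/d$ gives $k>k^*-1$, which is Part 2. ∎

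**Proof of Corollary 1.** Take the chain and the neighborhood from Proposition 1. Choose $0<b_0<b_1$ such that the neighborhood contains every gain of norm less than $b_0$, and every stabilizing gain has norm at most $b_1$. Task $t$ has sensor matrix $\sigma_tI$, where $\sigma_t=(2b_1/b_0)^t$. Its optimal parameter is $\theta^*/\sigma_t$.

For any initial parameter $\vartheta_0$, at most one $t$ satisfies $b_0\le\sigma_t\|\vartheta_0\|\le b_1$. On every other task, the initial gain either is destabilizing or lies in the neighborhood. In the first case no run exists, and in the second Proposition 1 applies. ∎
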